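\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\trans}{^\top}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title{Recovering Planted Partitions When an Adversary\\ Chooses Almost All of the Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cole, Friedland and Reyzin recover a partition with clusters of size $s=\Omega(\sqrt n)$ planted in a random graph. We show that almost none of the graph needs to be random. In our model an adversary divides the vertices into groups of size $2s$ and chooses all edges between different groups, with no restriction. Each group is then split at random into two clusters, and the edges inside it are drawn with the usual probabilities $p>q$. Thus the adversary knows the cluster of every vertex up to one bit. For every constant $c>0$ and every $s\ge c\sqrt n$, we give a randomized polynomial-time algorithm whose output list contains every cluster exactly. This becomes impossible if the adversary also sees the last bit, and the size $\sqrt n$ is optimal under the planted clique conjecture. The algorithm repeatedly damps the large singular values of submatrices. We prove that this either erases the adversary's structure while sparing the clusters, or reveals part of their location.
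\end{abstract}

\section{Introduction and previous work}

A clique of size $c\sqrt n$ planted in the Erd\H os--R\'enyi graph $G(n,1/2)$ can be found in polynomial time for every constant $c>0$ \cite{AKS}; see \cite{KM} for recent running times. The \emph{planted partition} model hides many dense sets at once. The vertices form $k$ clusters of size $s=n/k$, and each pair is an edge with probability $p$ inside a cluster and $q<p$ otherwise. Following McSherry \cite{McS} and Vu \cite{Vu}, Cole, Friedland and Reyzin \cite{CFR} gave a spectral algorithm for this model. It succeeds when $s\ge c\sqrt n$, where $c=O(1/(p-q)^2)$. Convex programs achieve $c=O(1/(p-q))$ \cite{CSX,CX}, and there is evidence that the order $\sqrt n$ cannot be improved \cite{CMSW}.

It is therefore natural to keep the cluster size and ask how much of the randomness is needed. Three kinds of answer are known.
\begin{itemize}
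\item Convex programs tolerate \emph{monotone} changes, such as the deletion of edges between clusters \cite{FKr,CSX}, and a limited number of outlier vertices \cite{CL}.
\item In the model of Feige and Kilian \cite{FKi}, the edges leaving a planted clique are random and the edges disjoint from it are adversarial. Cliques of size $\tilde O(n^{2/3})$ \cite{CSV} and then $n^{1/2+\varepsilon}$ \cite{BKS} were shown to be recoverable in a list. Without monotone deletions, the size was lowered to $O(\sqrt n\log^2n)$ \cite{BBKS} and to $O(\sqrt{n\log n})$ \cite{GW}.
\item The graph may be adversarial while the location of the plant is uniformly random. David and Feige \cite{DF} treat $3$-colorings planted in expanders. Agrimonti, Bressan and d'Orsi \cite{ABD} plant a clique of linear size in any graph of maximum degree $(1-\Omega(1))n$, and find some clique of linear size.
\end{itemize}
To our knowledge, every published guarantee near size $\sqrt n$ needs the edges leaving a cluster to be random or pseudorandom. We hand both these edges and the location to the adversary.

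\begin{thm}\label{intro}
Fix $0\le q<p\le1$ and $c>0$, and let $s\ge c\sqrt n$. Let an adversary divide $n$ vertices into groups of size $2s$ and choose all edges between different groups. Then split each group at random into two clusters of size $s$, and draw the edges inside the group as in the planted partition model. There is a randomized polynomial-time algorithm which, with probability $1-o(1)$, outputs a list of sets that includes every cluster.
\end{thm}

When $s=\Theta(\sqrt n)$, the adversary decides all but $O(n^{3/2})$ of the pairs, and no degree, density or spectral condition is imposed. The ordinary planted partition model is a special case, and there the list can be pruned to the partition itself (Corollary~\ref{classical}). The extension has a price: unlike that of \cite{CFR}, our algorithm is randomized, is not purely spectral, and has a large exponent depending on $p,q,c$. Our model is incomparable with those in the second and third items above, and we do not claim to improve the bounds for them.

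The adversary can create as many as order $n^2/s^2$ eigenvalues comparable to the planted ones, so the dominant eigenspace used in \cite{CFR} no longer identifies the clusters. We instead shrink a set of candidate vertices. Guessing a few members of a group, as in \cite{AKS,BBKS}, shrinks the set by a constant factor. Such a guess is right with only inverse polynomial probability, so it cannot be repeated often. Our main idea is a way to make guesses cheaper. We go through the sets produced by many guesses, and damp each submatrix that has many large singular values. Only a few dampings can occur. If a damped set has a large intersection with the group, then we may guess among those few sets. Otherwise the planted signal survives, and it stands out in a subspace of much lower dimension.

Several tools are borrowed. We split the vertices into layers as in \cite{McS,Vu}, and finish by exhaustive sampling as in \cite{AKK}. Our damping uses a resolvent barrier in the spirit of \cite{BSS}. Its analysis combines the regret inequality for gradient descent \cite{Zin} with a comparison of two trajectories as in \cite{HRS}. We control adaptivity by description length, as in \cite{DFH}. Our change of the entry distribution resembles the rejection kernels of \cite{BBH} and uses the two-sided geometric noise of \cite{GRS}.

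\subsection{Outline}
Section~\ref{sec:model} defines the problem and Section~\ref{sec:alg} gives the algorithm. Sections~\ref{sec:signs}--\ref{sec:sub} develop the tools: properties of random signs, the effect of damping, and two lemmas on singular subspaces. Section~\ref{sec:proof} proves correctness.

\section{The planted partition problem}\label{sec:model}

It is enough to study one group, since the others can be treated as the adversary's work.

\begin{defn}[Hidden pair model]
An adversary chooses a set $S\subseteq[n]$ of size $2s$ and decides, for each pair of vertices not contained in $S$, whether it is an edge. Then $S$ is split uniformly at random into \emph{clusters} $C,C'$ of size $s$. Each pair in $S$ becomes an edge independently, with probability $p$ if it lies in one cluster and $q$ otherwise.
\end{defn}

The main quantities are these.
\begin{itemize}
\item $\hat G$ -- the resulting graph, and $\hat A$ -- its adjacency matrix.
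\item $v=\mathbf 1_C-\mathbf 1_{C'}$ -- the vector of \emph{signs}. It vanishes outside $S$.
\item $\theta=(p-q)/2$, and $\bar A$ -- the matrix $\hat A$ with $(p+q)/2$ subtracted from every entry.
\end{itemize}

\begin{prob}
Given $\hat G,s,p,q$, output a list of polynomial length that contains $C$ and $C'$.
\end{prob}

Three features of Theorem~\ref{intro} are unavoidable.
\begin{itemize}
\item \emph{A list is needed.} The adversary can plant further pairs with the same distribution.
\item \emph{The split must be hidden.} An adversary who sees it can pick $S$ at random and complete $\hat G$ to a planted partition of $[n]$ into two halves. Given the graph and the halves, $C$ is then a uniformly random $s$-subset of its half. For $\sqrt n\le s\le n/4$ no short list is likely to contain it.
\item \emph{The size $\sqrt n$ is needed, under the planted clique conjecture.} Given $G(n,1/2)$ with a planted clique of size $s=o(\sqrt n)$, plant a second one at random. The two are disjoint with probability $1-o(1)$, and we obtain a hidden pair with $p=1$ and $q=1/2$.
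\end{itemize}

\subsection{Graph and matrix notation}
\begin{itemize}
\item $Y[U,W]$ -- the submatrix with rows $U$ and columns $W$; $Y[U]$ keeps all columns.
\item $v_U$ -- the restriction of $v$ to $U$. For a set named $V_j$ we write $v_j=v_{V_j}$ and $S_j=S\cap V_j$.
\item $\|\cdot\|$ -- the Euclidean or spectral norm; $\|\cdot\|_F$ -- the Frobenius norm.
\item $\sigma_j(Y)$ -- the $j$th largest singular value. The \emph{top $d$ subspace} of $Y$ is the span of its first $\lfloor d\rfloor$ right singular vectors.
\item $Y^\sharp=\left(\begin{smallmatrix}0&Y\\ Y\trans&0\end{smallmatrix}\right)$ -- the symmetric dilation, indexed by the rows and columns of $Y$.
\item $\clip(x)$ -- the point of $[-1,1]$ nearest to $x$.
\end{itemize}
Logarithms are to base 2, and $n$ is always sufficiently large.

\section{The cluster identification algorithm}\label{sec:alg}

\begin{thm}\label{main}
Fix $0\le q<p\le1$ and $c>0$. In the hidden pair model with $s\ge c\sqrt n$, with probability at least $1-e^{-n^{1/3}}$, one of $n^{O(1)}$ independent runs of Algorithm~1 below outputs $C$ and $C'$.
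\end{thm}

Theorem~\ref{intro} follows by conditioning on the interiors of all groups but one and taking a union bound.

We use constants
\[K,\quad L,\quad 1/f,\quad 1/\eta,\quad K_1,\quad \Lambda,\quad 1/\epsilon_0,\quad t,\quad \kappa_0,\]
each sufficiently large in terms of $\theta$ and its predecessors, and we put $\zeta=L^{-2}$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\theta,K,L,f,\eta$, except in bounds on time, cost and failure probability.

\paragraph{The matrix $M$.}
Let $\lambda=(1-\theta)/(1+\theta)$. For each pair $uw$, independently draw a sign $b\in\{\pm1\}$ with mean $\bar A_{uw}$ and an integer $j\ge0$ with $\Pr[j]=(1-\lambda)\lambda^j$. Put $M_{uw}=M_{wu}=b(2j+1)$ and $M_{uu}=0$.

\paragraph{Rounds and layers.}
To \emph{guess} is to choose at random. The algorithm keeps a set $V$ and a power of two $\tilde m$. If its guesses are right, then $\tilde m\le|S\cap V|<2\tilde m$. In each \emph{round} it divides $V$ into disjoint \emph{layers}, arranged in \emph{blocks} $i=1,2,\ldots$ of 16 layers each. Independently of the others, a vertex joins any given layer of block $i$ with probability $2^{-i-4}$. While working in block $i$ we put
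\[N=2^{-i-4}|V|,\qquad m=\tfrac34\,2^{-i-4}\tilde m,\qquad \kappa=N/m,\qquad \tau=\zeta m/100.\]
Note that $\kappa$ does not depend on $i$. A \emph{window} is a subset of a layer. A \emph{guide} is a linear subspace of $\R^{V_0}$ for a layer $V_0$. For layers $V_0,V_1$ and $y\in\R^{V_0}$, the \emph{periodic window} of $y$ is
\[W(y,\vartheta)=\{u\in V_1:\ \dist(M[u,V_0]\,y,\ 2\Z)\ge\vartheta\}.\]

\paragraph{Damping.}
Let $\ex(Y)$ be the Frobenius distance from $Y$ to the set of matrices of spectral norm at most $\tau$. Given an integer $R$, define for $\|Y\|<\tau$
\[\Gamma(Y)=(I-Y^\sharp/\tau)^{-1},\qquad \psi(Y)=\sum_u\omega(\Gamma(Y)_{uu}),\qquad \omega(x)=KN\Big(\tfrac12(x-2)_+^2+\frac xR\Big),\]
and let $\psi=\infty$ elsewhere. The function $\psi$ is convex, because matrix inversion is operator convex and $\omega$ is convex and increasing. It tends to infinity as $\|Y\|\to\tau$. To \emph{damp} $Y$ is to replace it by the minimizer $Y_0$ of $\frac12\|Y-Y_0\|_F^2+\psi(Y_0)$.

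\paragraph{Features.}
Suppose we are given guides in $\R^{V_0}$ of dimension at most $\gamma\kappa^2$. Take two new layers $T,V_1$. Let $\Pi$ be the orthogonal projection that kills the right singular vectors of $M[T,V_0]$ with singular value above $Lm$. For each guide $E$, let $P$ be the orthogonal projection onto $\Pi E$. For $u,a\in V_1$ define
\[x_u=PM[u,V_0]\trans,\qquad U_a(\vartheta)=\{u:|\ip{x_u}{x_a}|\ge\vartheta m\},\qquad U_*(\vartheta)=\{u:\|x_u\|\ge\vartheta\gamma^{1/4}\sqrt N\}.\]
These objects depend on $E$, which we suppress.

\paragraph{Subroutines.}
\begin{description}
\item[\textsc{Seed}.] Take two new layers $V_0,V_1$. Repeat $\lceil\kappa^{t+1}\rceil$ times: choose $a_1,\dots,a_t\in V_0$ and $t$ signs at random, and output the window $W(\frac1t\sum_j\pm e_{a_j},\,0.2)$.

\item[\textsc{Lift}$(\epsilon)$.] The input is a list of windows. Take a new layer $V_0$ and put $\gamma=K_1\epsilon$. For each window $U$, output the top $\gamma\kappa^2$ subspace of $M[U,V_0]$.

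\item[\textsc{Train}$(R)$.] The input is a list of guides with its bound $\gamma$. Compute the features, take a further layer $V_2$, and set $X=M[V_1,V_2]$. Call $U\subseteq V_1$ \emph{loud} if $\ex(X[U])>\Upsilon:=N\sqrt{2K/R}$. For each guide, let $B$ be the current set of $a\in V_1\setminus U_*(0.2)$ for which $U_a(0.2)$ is loud.
\begin{enumerate}
\item While some guide has $U_*(0.2)$ loud or $|B|\ge N/R$, do the following. Let $a=*$ in the first case, and otherwise draw $a$ uniformly from $B$. Draw $\vartheta$ uniformly from $[0.1,0.2]$. Output the window $U=U_a(\vartheta)$ and damp the submatrix $X[U]$.
\item For each guide, form the set $B\cup U_*(0.2)$. Also form its unions with $U_a(0.4)\cup U_b(0.4)$ for $\lceil\kappa^3\rceil$ random pairs $a,b\in V_1$. For each set $U$ so formed, output the top $K_1\kappa^2/R$ subspace of $X[U]$. These new guides have bound $\gamma=K_1/R$.
\end{enumerate}

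\item[\textsc{Read}.] The input is one guide with its bound $\gamma$. Compute the features. Draw $a,b\in V_1$, $\alpha,\beta\in[-2,2]$ and $\vartheta\in[0.1,0.2]$ uniformly. By a fair coin, output either $U_*(\vartheta)$ or $W((\alpha x_a+\beta x_b)/m,\vartheta)$.
\end{description}

\bigskip\hrule\smallskip
\noindent\textbf{Algorithm 1}\smallskip\hrule
\begin{enumerate}
\item Construct $M$. Let $V=[n]$, and let $\tilde m$ be the largest power of two not exceeding $2s$.
\item While $\kappa\ge\kappa_0$, perform a round. Draw the layers, run \textsc{Seed} in block 1, and put $\epsilon=\epsilon_0$ and $\rho=\tilde m^2/|V|$. Obtain a single window in one of three ways.
\begin{enumerate}
\item[(A)] If $\rho<64\Lambda$, guess one of the windows.
\item[(B)] If $64\Lambda\le\rho<\log^2n$, run \textsc{Lift}$(\epsilon)$ and \textsc{Train}$(\lfloor\log^{20}n\rfloor)$ in block 1. By a fair coin, either guess one of the windows of \textsc{Train}, or guess one of its guides and \textsc{Read} it.
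\item[(C)] If $\rho\ge\log^2n$, do the following in blocks $i=1,2,\ldots$ until a window is obtained.
\begin{enumerate}
\item If $\epsilon^{-12}>\kappa^{1/20}$, guess one of the current windows and stop.
\item Run \textsc{Lift}$(\epsilon)$ and \textsc{Train}$(\lfloor\epsilon^{-12}\rfloor)$. With probability $1/2$, guess one of the windows of \textsc{Train} and stop.
\item Run \textsc{Train}$(\lfloor\kappa^{1/20}\rfloor)$ on the guides from step ii. With probability $1/2$, guess one of the new guides, \textsc{Read} it, and stop. Otherwise make the windows of this call current and replace $\epsilon$ by $\epsilon^2$.
\end{enumerate}
\end{enumerate}
Replace $V$ by the window obtained. Replace $\tilde m$ by $2^{-j}\tilde m$, where $j\ge0$ is guessed with probability $2^{-j-1}$.
\item Guess $\ell=\lceil100\theta^{-2}\log n\rceil$ vertices $a_j\in V$ and $\ell$ signs, and put $y=\frac1\ell\sum_j\pm e_{a_j}$. Round $\bar Ay/\theta$ entrywise to a vector $v'\in\{0,\pm1\}^n$. Round $\bar Av'/(2s\theta)$ in the same way, and output the sets where it equals $1$ and $-1$.
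\end{enumerate}
\hrule\bigskip

Each round reduces $\kappa$, the number of candidates per member of $S$. In case (C), a reduction by a factor $g$ succeeds with probability $g^{-O(1)}$, and these probabilities multiply to $n^{-O(1)}$. Step ii either finds a window cheaply or improves the guides, at the expense of a longer list. Step iii shortens the list again. Cases (A) and (B) only serve to raise $\rho$ until we can afford many blocks.

\subsection{Running time}
We abort a run if $\tilde m<1$ or after $n$ subroutine calls. By Lemma~\ref{damp}, each damping in \textsc{Train} lowers $\|X\|_F^2$ by more than $\Upsilon^2$. We will have $\|X\|_F^2\le R\Upsilon^2$ initially, so we may also abort after $R$ dampings in one call. All lists then have length $O(\kappa^{t+7})$. The remaining work consists of singular value decompositions and strongly convex minimizations, so a run takes polynomial time. As usual, we treat these numerical operations as exact.

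\section{Properties of random signs}\label{sec:signs}

From now on the signs $v_u$, $u\in S$, are independent and uniform. Conditioning on $|C|=|C'|$ multiplies failure probabilities by only $O(\sqrt n)$.

\begin{lemma}\label{additive}
The matrix $H=M-vv\trans$ is independent of $v$.
\end{lemma}
\begin{proof}
Given $v$, the entries above the diagonal are independent. The diagonal of $H$ and the laws of its entries outside $S\times S$ do not involve $v$. Let $u\ne w$ and $v_uv_w=1$. Then $b=1$ with probability $(1+\theta)/2$, and $b=-1$ with $\lambda$ times that probability. Hence $\Pr[H_{uw}=2i]$ is proportional to $\lambda^{|i|}$ for $i\in\Z$. By symmetry the same holds when $v_uv_w=-1$.
\end{proof}

This explains the periodic windows. We have $M[u,V_0]y=H[u,V_0]y+v_u\ip{v_0}{y}$. If $\ip{v_0}{y}=1$, then flipping $v_u$ changes this number by $2$, so $W(y,\vartheta)$ reveals nothing about the signs in $V_1$.

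We will use the contraction principle \cite[Chapter 4]{LT} in the following form. If $\varepsilon_u$ are independent uniform signs, $r_u$ are fixed vectors and $g$ is 1-Lipschitz with $g(0)=0$, then
\begin{equation}\label{contract}
\E\sup_{\|y\|\le r}\ \sum_u\varepsilon_u\,g(\ip{r_u}{y})\le r\Big(\sum_u\|r_u\|^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{tests}
There is a constant $c_1=\Omega(1)$ such that, for large $m$ and any fixed $F\subseteq S$ with $|F|\le6m$, each of the following \emph{tests at scale $m$} fails with probability at most $e^{-c_1m}$.
\begin{enumerate}
\item[(T1)] For a fixed $w$ with $\|w\|^2\le Km$: \ $|\ip{w}{v_F}|\le\eta m$.
\item[(T2)] For a fixed $\mathcal A\subseteq\{\pm1\}^F$ of measure at least $1/2$: \ $\dist(v_F,\mathcal A)\le\eta\sqrt m$.
\item[(T3)] For $|F|\ge fm$, $m^2\ge\Lambda N$, and a fixed matrix $Y$ with rows of squared norm at most $KN$:
\[\sum_{u\in F}v_u\clip((Yy)_u)\le|F|/10\qquad\text{whenever }\|y\|\le1/(\zeta\sqrt m).\]
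\end{enumerate}
\end{lemma}
\begin{proof}
(T1) is Hoeffding's inequality, and (T2) is concentration of measure on the cube. In (T3), the supremum of the left side over $y$ has mean at most $\sqrt{KN|F|/m}/\zeta\le|F|/20$ by \eqref{contract}. One sign changes it by at most $2$, so McDiarmid's inequality applies.
\end{proof}

The sets met by the algorithm depend on $v$, so Lemma~\ref{tests} does not apply to them directly. We therefore introduce a \emph{simulator}, used only in the analysis. It knows $S$, $H$, the adversary's edges, and all coins of the algorithm other than those used to build $M$. This information is independent of $v$. The simulator may read individual signs, and it may read bits from an \emph{advice} string. It may \emph{declare} polynomially many tests, each on signs that it has not yet read. We will show that with short advice it can reproduce the run.

\begin{lemma}\label{advice}
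With probability $1-e^{-\Omega(n^{0.4})}$, the following holds for all advice strings simultaneously. Every test declared at a scale $m\ge n^{0.4}$, after at most $c_1m/2$ bits of advice have been read, is passed.
\end{lemma}
\begin{proof}
Fix the $j$ bits read before the test. The unread signs are then uniform, so the test fails with probability at most $e^{-c_1m}\le e^{-j-c_1n^{0.4}/2}$. Sum over the tests, the $2^j$ strings, and $j\ge0$.
\end{proof}

We also need the layers to be typical. Suppose $\tilde m$ is right, and consider the blocks with $m\ge n^{0.4}$. Given $\hat G$ and $v$, the following holds with probability $1-e^{-n^{\Omega(1)}}$.
\begin{quote}
(L) Each layer $V'$ has at most $2N$ vertices, of which between $m$ and $3m$ lie in $S$. For $u\in V\setminus V'$, the rows $M[u,V']$ and $H[u,V']$ have squared norm at most $KN$, and their restrictions to $S$ have squared norm at most $Km$.
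\end{quote}
Indeed, a round reads only entries of $M$ that join different layers, and the next set $V$ lies within one layer. So at the start of each round the magnitudes $|M_{uw}|$ inside $V$ are still independent with geometric tails. Also $|H_{uw}|\le2|M_{uw}|$ for $u\ne w$. Chernoff bounds, after truncating the magnitudes at $n^{0.01}$, give (L).

Call a run \emph{exceptional} if the event of Lemma~\ref{advice} fails, or if (L) fails in a round where $\tilde m$ is right. \emph{The lemmas below assume (L) and that the declared tests are passed.} Their probabilities refer to the algorithm's fresh coins. Section~\ref{sec:mainproof} checks the conditions on scale and advice.

\section{Deviations between the damped matrices}\label{sec:damp}

In this section we show that damping spares the planted signal, provided that the damped windows contain little of $S$.

\begin{lemma}\label{damp}
Damping $Y$ increases no row or column norm, and it lowers $\|Y\|_F^2$ by at least $\ex(Y)^2$. Suppose at most $R$ dampings are applied to row submatrices of a matrix whose rows and columns have squared norm at most $KN$. For a damping with result $Y_0$, put
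\[\Gamma=\Gamma(Y_0),\qquad \mu=\operatorname{diag}(\omega'(\Gamma_{uu})),\qquad Q=\Gamma\mu\Gamma.\]
Then for each row or column $u$, the sum of $Q_{uu}$ over the dampings involving $u$ is at most $5KN$. In each of them, $\Gamma_{uu}\le3$ and $(\Gamma^2)_{uu}\le5R$.
\end{lemma}
\begin{proof}
The derivative of $\psi$ at $Y_0$ in direction $\Delta$ is $\tr(Q\Delta^\sharp)/\tau$. So $Y-Y_0=\nabla\psi(Y_0)$ is $2/\tau$ times the off-diagonal block of $Q$. Since $Y_0^\sharp\Gamma=\tau(\Gamma-I)$, the inner product of row (or column) $u$ of $Y_0$ with that of $Y-Y_0$ equals
\[\tfrac2\tau(Y_0^\sharp Q)_{uu}=2(Q_{uu}-\mu_{uu}\Gamma_{uu}).\]
This is nonnegative, because $Q_{uu}\ge\mu_{uu}\Gamma_{uu}^2$ and $\Gamma_{uu}\ge1$. Hence no norm increases, and $\|Y\|_F^2-\|Y_0\|_F^2\ge\|Y-Y_0\|_F^2\ge\ex(Y)^2$.

If $\Gamma_{uu}\ge2$ then $\mu_{uu}\Gamma_{uu}\le Q_{uu}/2$, and otherwise $\mu_{uu}\Gamma_{uu}\le2KN/R$. In both cases the squared norm of $u$ drops by at least $2Q_{uu}-8KN/R$. Summing gives $\sum Q_{uu}\le5KN$. The last two bounds follow from $Q_{uu}\ge KN(\Gamma_{uu}-2)\Gamma_{uu}^2$ and $Q\succeq(KN/R)\Gamma^2$.
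\end{proof}

\begin{lemma}\label{retain}
Let $m^2\ge\Lambda N$ and $R^3\le m$. Let $U_1,U_2,\ldots\subseteq V_1$ be at most $R$ sets with $|U_r\cap S|\le fm$, known to the simulator before it reads $v_1$ and $v_2$. Let $X$ and $X'$ be obtained from $M[V_1,V_2]$ and $H[V_1,V_2]$, respectively, by damping the rows $U_1,U_2,\ldots$ in turn. Then
\[\|X-X'-v_1v_2\trans\|_F\le\tau.\]
\end{lemma}
\begin{proof}
\emph{Comparing the trajectories.} The Moreau envelope $\phi(Y)=\min_{Y_0}\{\frac12\|Y-Y_0\|_F^2+\psi(Y_0)\}$ is convex and has the 1-Lipschitz gradient $Y-Y_0$. So the $r$th damping is a unit gradient step for $\Phi_r(X)=\phi(X[U_r])$. Let $X_r,X_r'$ be the two matrices before this step, let $D_r=X_r-X_r'$, and put
\[g_r(D)=\Phi_r(X_r'+D)-\Phi_r(X_r')-\ip{\nabla\Phi_r(X_r')}{D}.\]
Then $D_{r+1}=D_r-\nabla g_r(D_r)$. The function $g_r$ is convex and nonnegative with 1-Lipschitz gradient, so $\|\nabla g_r\|_F^2\le2g_r$. For every matrix $\Delta$ it follows that
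\[\|D_{r+1}-\Delta\|_F^2\le\|D_r-\Delta\|_F^2-2\big(g_r(D_r)-g_r(\Delta)\big)+2g_r(D_r).\]
Summing over $r$,
\begin{equation}\label{regret}
\|X-X'-\Delta\|_F^2\le\|v_1v_2\trans-\Delta\|_F^2+2\sum_rg_r(\Delta).
\end{equation}
The functions $g_r$ do not depend on $v_1,v_2$.

\emph{A random comparison matrix.} Let $\tilde v_1,\tilde v_2$ be uniform sign vectors supported on $S_1,S_2$, and let $\Delta=\tilde v_1\tilde v_2\trans$. We claim that $\sum_rg_r(\Delta)=O(N)$ with probability at least $1/2$.

Fix $r$, and let $Y_0,\Gamma,Q$ refer to the damping of $X_r'[U_r]$. Let $a$ be the restriction of $\tilde v_1$ to $U_r$ and let $b=\tilde v_2$, both padded with zeros. Then $Z:=\Delta[U_r]^\sharp=ab\trans+ba\trans$. By Lemma~\ref{damp}, the forms $a\trans\Gamma a$ and $b\trans\Gamma b$ have means at most $3fm$ and $9m$, and variances $O(Rm)$. So with probability $1-O(R^2/m)=1-o(1)$, for every $r$,
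\[a\trans\Gamma a\le4fm,\qquad b\trans\Gamma b\le10m.\]
Assume this. Since $f$ is small, $\|\Gamma^{1/2}Z\Gamma^{1/2}\|\le2\sqrt{40f}\,m\le\tau/2$. Hence $\Gamma'=\Gamma(Y_0+\Delta[U_r])$ is defined, $\Gamma'\preceq2\Gamma$, and
\[\Gamma'-\Gamma=\frac{\Gamma Z\Gamma}{\tau}+\frac{\Gamma Z\Gamma'Z\Gamma}{\tau^2},\qquad 0\preceq Z\Gamma'Z\preceq40m\,(aa\trans+bb\trans).\]
Use $Y_0+\Delta[U_r]$ as a candidate in the minimum defining $\Phi_r(X_r'+\Delta)$. As $\omega'$ is $KN$-Lipschitz, we get
\begin{align*}
g_r(\Delta)&\le\psi(Y_0+\Delta[U_r])-\psi(Y_0)-\tr(QZ)/\tau\\
&\le\frac{\tr(QZ\Gamma'Z)}{\tau^2}+\frac{KN}2\sum_u(\Gamma'-\Gamma)_{uu}^2\\
&\le O\Big(\frac1m\Big)(a\trans Qa+b\trans Qb)+O\Big(\frac N{m^2}\Big)\sum_u\big((\Gamma a)_u^4+(\Gamma b)_u^4\big).
\end{align*}
We bound the unconditional mean of the last line. By Lemma~\ref{damp}, the sum over $r$ of $\E[a\trans Qa+b\trans Qb]=\sum_{u\in S}Q_{uu}$ is $O(mN)$. Moreover,
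\[\sum_u\E(\Gamma a)_u^4\le3\sum_u\Big(\sum_{w\in S}\Gamma_{uw}^2\Big)^2\le15R\sum_{w\in S}(\Gamma^2)_{ww}=O(R^2m),\]
and likewise for $b$. The total mean is $O(N+NR^3/m)=O(N)$, and Markov's inequality proves the claim.

\emph{Conclusion.} By (T2), some pair $(\tilde v_1,\tilde v_2)$ satisfying the claim is within $\eta\sqrt m$ of $(v_1,v_2)$. For this pair $\|v_1v_2\trans-\Delta\|_F\le4\eta m$. Now \eqref{regret} gives $\|X-X'-v_1v_2\trans\|_F\le8\eta m+O(\sqrt N)\le\tau$.
\end{proof}

\section{Singular subspaces and the sign vector}\label{sec:sub}

Throughout this section $m^2\ge\Lambda N$. A guide $E\subseteq\R^{V_0}$ is \emph{good} if $\dist(v_0,E)\le\zeta\sqrt m$. The first lemma produces good guides, and the second describes their features.

\begin{lemma}\label{guide}
Let $X,X'$ have columns $V_0$. Let $F\subseteq S$ be a set of rows such that $X'[F]$ passes (T3), and put $\sigma=\zeta\sqrt{|F|m}/100$. Suppose that
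\[\|X[F]-X'[F]-v_Fv_0\trans\|\le\sigma,\qquad |U\cap F|\ge0.6|F|,\qquad \sigma_{\lfloor d\rfloor+1}(X[U])\le2\sigma.\]
Then the top $d$ subspace of $X[U]$ is good. The set $U$ may depend on $v$ in any way.
\end{lemma}
\begin{proof}
Let $e$ be the component of $v_0$ orthogonal to the subspace, and suppose $\|e\|>\zeta\sqrt m$. The vector $y=-e/\|e\|^2$ satisfies $\ip{v_0}{y}=-1$, $\|y\|<1/(\zeta\sqrt m)$ and $\|X[U]y\|\le2\sigma\|y\|$. So on $U\cap F$, the vectors $X'y$ and $v$ differ by at most $3\sigma\|y\|\le0.03\sqrt{|F|}$ in norm. Therefore
\[\sum_{u\in F}v_u\clip((X'y)_u)\ge(0.6-0.03-0.4)|F|,\]
which contradicts (T3).
\end{proof}

For the features of a guide, write
\[z=Pv_0,\qquad h_u=PH[u,V_0]\trans,\qquad\text{so that}\qquad x_u=h_u+v_uz.\]
The simulator knows $z$ and every $h_u$ without reading $v_1$. Call $u\in S_1$ \emph{regular} if $|\ip{h_u}{z}|\le0.01\|z\|^2$.

\begin{lemma}\label{features}
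With probability at least $0.9$, the following hold for all guides.
\begin{enumerate}
\item[a)] $\|M[V_1,V_0]y\|_1=O(m\sqrt N)\,\|y\|$ for every $y$ in the range of $\Pi$.
\item[b)] The set $U_*(0.1)$, and each $U_a(0.1)$ with $a\notin U_*(0.2)$, has size $O(\gamma^{1/4}N)$.
\item[c)] If the guide is good, then $0.95m\le\|z\|^2\le3m$ and at least $99\%$ of $S_1$ is regular.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $T\cup V_1$, the two layers are separated by fair coins that have not been used before. By \eqref{contract} and Markov's inequality, with probability at least $0.9$ we have, for all $y$,
\begin{align}
\|M[V_1,V_0]y\|_1&\le\|M[T,V_0]y\|_1+O(N)\|y\|,\label{gen1}\\
\|H[S_1,V_0]y\|_1&\le\|H[S\cap T,V_0]y\|_1+O(\sqrt{mN})\|y\|.\label{gen2}
\end{align}
Part a) follows from \eqref{gen1}, since $\|M[T,V_0]\Pi\|\le Lm$ and $\sqrt N\le m$.

Taking $y=x_a$ in a) bounds $|U_a(0.1)|$. Taking $y=Pg$ and averaging over a standard Gaussian vector $g$ gives $\sum_u\|x_u\|=O(m\sqrt N\cdot\sqrt\gamma\kappa)=O(\sqrt\gamma N^{3/2})$. This bounds $|U_*(0.1)|$ and proves b).

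For c), write $M_T=M[T,V_0]=H_T+v_Tv_0\trans$. By Markov's inequality and (T2), there are sign vectors $\tilde v_0,\tilde v_T$ within $\eta\sqrt m$ of $v_0,v_T$ such that $\|H_T\tilde v_0\|$ and $\|H_T\trans\tilde v_T\|$ are $O(\sqrt{mN})$. These tests depend only on the layers, so the simulator declares them at the start of the round. Hence $\|M_T\tilde v_0\|,\|M_T\trans\tilde v_T\|\le6m^{3/2}$. Let $\Pi'$ be the left analogue of $\Pi$, so that $M_T\Pi=\Pi'M_T$. Then
\[\|v_0-\Pi v_0\|\le7\sqrt m/L,\qquad\|v_T-\Pi'v_T\|\le7\sqrt m/L.\]
Also $\|z-\Pi v_0\|=\dist(\Pi v_0,\Pi E)\le\zeta\sqrt m$. So $\|v_0\|^2-\|z\|^2=\|v_0-z\|^2\le64m/L^2$, which gives the bounds on $\|z\|^2$. Next,
\[H_Tz=M_T(z-\Pi\tilde v_0)+\Pi'H_T\tilde v_0+\big(\ip{v_0}{\tilde v_0}\Pi'v_T-\|z\|^2v_T\big).\]
The first term has norm at most $Lm\cdot2\zeta\sqrt m=2m^{3/2}/L$. By the bounds above and the choice of $\eta$ and $\Lambda$, the other two are also at most an absolute constant times $m^{3/2}/L$. By Cauchy--Schwarz and \eqref{gen2}, the sum $\sum_{u\in S_1}|\ip{h_u}{z}|=\|H[S_1,V_0]z\|_1$ is at most an absolute constant times $m^2/L$. Since $L$ is large, c) follows.
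\end{proof}

We record one consequence. For $u,a\in S_1$ put $\xi_u=v_u\ip{x_u}{z}$. Then
\begin{equation}\label{score}
v_uv_a\ip{x_u}{x_a}=\xi_u+v_uv_a\ip{x_u}{h_a},\qquad\text{and}\quad \xi_u=(1\pm0.01)\|z\|^2\ \text{ if $u$ is regular.}
\end{equation}
Suppose the simulator knows a set $F\subseteq S_1$ with $|F|\ge0.4m$ before reading $v_1$. It declares (T1) for the vectors $(\sgn\ip{h_u\pm z}{h_a})_{a\in F}$, $u\in S_1$, where $\sgn0=1$. These tests imply that, for each $u\in S_1$,
\begin{equation}\label{balance}
v_uv_a\ip{x_u}{h_a}\ \text{ is $\ge0$ for at least $49\%$ of $a\in F$, and $\le0$ for at least $49\%$ of $a\in F$.}
\end{equation}

\section{Proof of the algorithm's correctness}\label{sec:proof}

We prove one lemma for each subroutine, and then add up the cost of the guesses and the length of the advice.

\subsection{Notation}
\begin{itemize}
\item A window $U$ is \emph{$\epsilon$-good} if $|U|\le\epsilon N$, $|U\cap S|\ge fm$, and the simulator computes $U$, given the advice described below, without reading any sign in its layer.
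\item The \emph{cost} of a step is the logarithm of the reciprocal of its success probability.
\end{itemize}
When the algorithm proceeds with a list of guides, the simulator first declares its tests. It then reads the signs in all layers used so far in the round, and computes the guides itself. When a round ends with a good window, all signs in the new set $V$ are still unread.

\subsection{Technical lemmas}

\begin{lemma}\label{seed}
With probability at least $1/2$, \textsc{Seed} outputs an $\epsilon_0$-good window.
\end{lemma}
\begin{proof}
By (T1), $|H[u,V_0]v_0|\le\eta m$ for all $u\in V_1$. A trial picks $a_1,\dots,a_t$ in $S$, with their true signs, with probability at least $(4\kappa)^{-t}$. Condition on this, and let $y=\frac1t\sum_jv_{a_j}e_{a_j}$. Then $\ip{v_0}{y}=1$, so the window does not depend on $v_1$.

For each $u$, the number $H[u,V_0]y$ has mean at most $\eta$ in absolute value and variance $O(1/t)$. If it lies in $(-0.2,0.2)$, then $u$ is in the window exactly when $u\in S$. So each vertex is misplaced with probability $O(1/t)$. By Markov's inequality and $|S_1|\le3N/\kappa_0$, the window is $\epsilon_0$-good with probability at least $1/2$. The lemma follows, as there are $\kappa^{t+1}$ trials.
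\end{proof}

In the next three lemmas we assume $m^2\ge\Lambda N$, $\gamma\ge\kappa^{-1/20}$, $R\le\kappa^{1/20}$, $\kappa\ge\kappa_0$ and $m\ge n^{0.4}$. In particular $m\ge\kappa$.

\begin{lemma}\label{lift}
If the input of \textsc{Lift}$(\epsilon)$ contains an $\epsilon$-good window from the current or the previous block, then its output contains a good guide.
\end{lemma}
\begin{proof}
Let $U$ be the window and $d=K_1\epsilon\kappa^2$. Apply Lemma~\ref{guide} with $F=U\cap S$, $X=M[U,V_0]$ and $X'=H[U,V_0]$. Its last hypothesis holds because $\sigma_{\lfloor d\rfloor+1}(X)^2\le\|X\|_F^2/d\le Km^2/K_1$.
\end{proof}

\begin{lemma}\label{train}
Suppose the input of \textsc{Train}$(R)$ contains a good guide. With probability at least $1/2$, the simulator uses at most $m\kappa^{-1/3}$ bits of advice, and the output contains either an $O(\gamma^{1/4})$-good window or a good guide. Fewer than $R$ windows are output.
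\end{lemma}
\begin{proof}
Assume the conclusions of Lemma~\ref{features}. Each damped window contains a loud set, so it is loud. Initially $\|X\|_F^2\le2KN^2=R\Upsilon^2$. By Lemma~\ref{damp} there are fewer than $R$ windows, and by Lemma~\ref{features}b each has size $O(\gamma^{1/4}N)$.

\emph{The advice.} For each damping, the advice names the guide, the index $a$, and the sign $v_a$ if there is one. The simulator forms the window with $h_u$ in place of $x_u$ for each tested vertex $u$. The advice then lists the mistakes, which all lie in $S_1$.

If $a\ne*$, the two scores of $u$ differ by at most $|\ip{z}{x_a}|$. So the expected number of mistakes, over $\vartheta$, is $O(|\ip{z}{x_a}|)$. By Lemma~\ref{features}a,
\begin{equation}\label{zsum}
\sum_{a\in V_1}|\ip{z}{x_a}|=O(m^{3/2}\sqrt N)=O(mN\kappa^{-1/2}).
\end{equation}
Since $a$ is uniform in a set of size at least $N/R$, we expect $O(mR\kappa^{-1/2})$ mistakes. If $a=*$, the two norms differ by at most $\|z\|$, and we expect $O(m\gamma^{-1/4}\kappa^{-1/2})$ mistakes. So with probability at least $0.9$ there are $O(m\kappa^{-0.4})$ mistakes in all. They form a subset of $[R]\times S_1$, so the advice has length $O(m\kappa^{-0.4}\log\kappa+tR\log n)\le m\kappa^{-1/3}$.

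If some window contains at least $fm$ vertices of $S$, we are done. Otherwise Lemma~\ref{retain} applies to the final matrix $X$ and gives a matrix $X'$ known to the simulator. We fix the good guide and show that step 2 outputs a good guide.

\emph{Usable vertices.} Let $Z=S_1\cup\{u:|\ip{x_u}{z}|\ge0.1m\}$. By \eqref{zsum}, $|Z|=O(N\kappa^{-1/2})$. Hence $\|X[Z]\|_F\le\Upsilon$. Also $\|X-X'\|_F=O(m)\le\Upsilon$. For $a\in S_1$ let $U_a'=\{u:|\ip{h_u}{h_a}|\ge0.3m\}$. When $u\notin Z$ we have $|\ip{x_u}{x_a}-\ip{h_u}{h_a}|<0.1m$, and so
\[U_a(0.4)\setminus Z\subseteq U_a',\qquad U_a'\setminus Z\subseteq U_a(0.2).\]
Let $F=\{a\in S_1:\ex(X'[U_a'])\le3\Upsilon\}$, a set which the simulator knows. The function $\ex$ is 1-Lipschitz and does not increase when rows are deleted. We conclude the following.
\begin{itemize}
\item If $a\in F$, then $\ex(X[U_a(0.4)])\le5\Upsilon$.
\item If $a\in S_1\setminus F$, then $U_a(0.2)$ is loud, so $a\in B\cup U_*(0.2)$.
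\end{itemize}

\emph{Covering $S_1$.} If $|F|<0.4|S_1|$, then $U=B\cup U_*(0.2)$ contains $60\%$ of $S_1$. Otherwise, by \eqref{score} and \eqref{balance}, each regular $u$ lies in $U_a(0.4)$ for at least $49\%$ of $a\in F$. For random $a,b\in F$, the set $U_a(0.4)\cup U_b(0.4)$ therefore covers an expected fraction at least $0.99(1-0.51^2)>0.72$ of $S_1$. It covers $60\%$ with probability at least $0.3$. So with probability at least $0.9$, one of the $\kappa^3$ sampled pairs lies in $F$ and has this property. Let $U$ be the set formed from that pair.

In either case, the stopping rule gives $\|X[B]\|_F\le\Upsilon$ and $\ex(X[U_*(0.2)])\le\Upsilon$. Thus $X[U]$ is within Frobenius distance $12\Upsilon$ of a matrix made of at most three row blocks of norm at most $\tau$. With $d=K_1\kappa^2/R$,
\[\sigma_{\lfloor d\rfloor+1}(X[U])\le\sqrt3\,\tau+12\Upsilon/\sqrt d=\sqrt3\,\tau+12m\sqrt{2K/K_1}\le2\tau.\]
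Lemma~\ref{guide}, applied with the rows $S_1$ and the columns $V_2$, completes the proof.
\end{proof}

\begin{lemma}\label{read}
Given a good guide, with probability $\Omega(\kappa^{-4})$, \textsc{Read} outputs an $O(\gamma^{1/4})$-good window and the simulator uses at most $m\kappa^{-1/3}$ bits of advice.
\end{lemma}
\begin{proof}
Assume the conclusions of Lemma~\ref{features}. If $U_*(0.2)$ contains half of $S_1$, then $U_*(\vartheta)$ serves, with advice as in Lemma~\ref{train}. Otherwise let $F$ be the set of regular $a$ with $\|h_a\|\le\gamma^{1/4}\sqrt N$. It contains every regular vertex outside $U_*(0.2)$, so $|F|\ge0.49m$.

For $a\in F$ put $y_a=v_ax_a/\xi_a$, so that $\ip{v_0}{y_a}=1$. Fix a regular $u$. By \eqref{score} and \eqref{balance}, the number $v_u\ip{x_u}{y_a}$ is at least $0.9$ for $49\%$ of $a\in F$, and at most $1.1$ for $49\%$ of them. A uniform point of an interval that meets $[0.9,1.1]$ is at distance at least $0.4$ from $2\Z$ with probability at least $1/3$. Choose $a,b\in F$ and $\nu\in[0,1]$ uniformly, and put $y^*=\nu y_a+(1-\nu)y_b$. The expected fraction of $u\in S_1$ with $\dist(\ip{x_u}{y^*},2\Z)\ge0.4$ is at least $0.99\cdot0.49^2/3>0.07$. So with probability $\Omega(1)$ this fraction is at least $0.03$.

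We have $0.9m\le\xi_a,\xi_b\le3.1m$. Hence with probability $\Omega(\kappa^{-2}\cdot\kappa^{-2})$, \textsc{Read} picks such a pair $a,b$ and coefficients $\alpha,\beta$ within $\kappa^{-2}$ of those of such a $y^*$. Let $y=(\alpha x_a+\beta x_b)/m$. Then $M[u,V_0]y=\ip{x_u}{y^*}+O(1/\kappa)$ for all $u$, so the window contains at least $0.03m\ge fm$ vertices of $S$. Since $\|y\|=O(\gamma^{1/4}\sqrt N/m)$, Lemma~\ref{features}a bounds its size by $O(\gamma^{1/4}N)$.

The simulator is told $v_a,v_b$, computes $y$, and forms the window as if every sign in $S_1$ were $+1$. As $\ip{v_0}{y}=1+O(\kappa^{-2})$, this moves each score by $O(\kappa^{-2})$ modulo $2$. With probability at least $1/2$ over $\vartheta$ there are $O(m\kappa^{-2})$ mistakes, and the advice lists them.
\end{proof}

\subsection{Main proof}\label{sec:mainproof}

\begin{proof}[Proof of Theorem~\ref{main}]
Call a run \emph{lucky} if, until it becomes exceptional, every subroutine meets the conclusion of its lemma, every branch and guess selects a good window or guide, and every $\tilde m$ is right. We bound the cost of being lucky, and show by induction along the run that the hypotheses of the lemmas hold.

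\emph{One round.} Say that a round has \emph{gain} $g$ if it ends with a $(1/g)$-good window. In step iii of case (C) the input guides have $\gamma\le2K_1\epsilon^{12}$. If this step passes to the next block, its good window has size $O(K_1^{1/4}\epsilon^3N)$, so it is $\epsilon^2$-good for that block. Thus block $i$ starts with $\epsilon=\epsilon_0^{2^{i-1}}$ and a list of at most $\lceil\kappa^{t+1}\rceil$ windows, one of which is $\epsilon$-good. By Lemmas~\ref{seed}--\ref{read}, a round ends in one of the following ways.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Ending & Gain $g$ & Cost\\
\hline
(A) & $\epsilon_0^{-1/5}$ & $O(\log n)$\\
(B), window of \textsc{Train} & $\epsilon_0^{-1/5}$ & $O(\log\log n)$\\
(B), \textsc{Read} & $\log^4n$ & $O(\log n)$\\
(C), step i & $\epsilon^{-1/5}>\kappa^{1/1200}$ & $O(\log\kappa)=O(\log g)$\\
(C), step ii & $\epsilon^{-1/5}$ & $O(\log(1/\epsilon))=O(\log g)$\\
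(C), step iii & $\kappa^{1/100}\ge\epsilon^{-1/5}$ & $O(\log\kappa)=O(\log g)$\\
\hline
\end{tabular}
\end{center}
If the window lies in block $i$, then $g\ge2^{20i}$ and $g\ge\epsilon_0^{-1/5}$. The costs include $O(i)$ for the subroutines and branches, and $O(i)$ for guessing $\tilde m$. The new set $V'$ has $|V'|\le2^{-i}|V|/g$ and $|V'\cap S|=\Omega(2^{-i})|V\cap S|$. So the new parameters satisfy
\begin{equation}\label{progress}
\kappa'\le g^{-0.9}\kappa,\qquad \rho'\ge g^{0.9}\rho,\qquad \tilde m'\ge g^{-0.09}\tilde m\ge(\kappa'/\kappa)^{0.1}\tilde m.
\end{equation}

\emph{Total cost.} Initially $\rho\ge c^2$. By \eqref{progress} there are $O(1)$ rounds of type (A) and $O(\log\log n)$ of type (B), and at most one of the latter ends with \textsc{Read}. Since $\kappa\ge1$ throughout, the sum of $\log g$ over all rounds is $O(\log n)$. The total cost of the rounds is therefore $O(\log n)$.

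\emph{Hypotheses of the lemmas.} Initially $\kappa\le2\sqrt n/c$, so \eqref{progress} gives $\tilde m\ge n^{0.44}$ throughout. Subroutines run only in blocks with $2^i\le\log\kappa$. Hence $m\ge\tilde m/(22\log\kappa)\ge n^{0.4}$. We have $m^2/N\ge2^{-i-5}\rho\ge\Lambda$ in cases (B) and (C). The conditions on $R$ and $\gamma$ hold in case (C) because of step i. They hold in case (B) because there $\kappa\ge\tilde m/\rho\ge n^{0.4}$.

\emph{Total advice.} A round uses at most $3m\kappa^{-1/3}$ bits per block, hence at most $\tilde m\kappa^{-1/3}$ bits in all. Let $\tilde m_j,\kappa_j$ be the parameters of round $j\ge1$. The $\kappa_j$ decrease geometrically, so by \eqref{progress} the advice used through round $r$ is at most
\begin{equation}\label{total}
\sum_{j\le r}\tilde m_j\kappa_j^{-1/3}\le\tilde m_r\sum_{j\le r}(\kappa_j/\kappa_r)^{0.1}\kappa_j^{-1/3}=O(\tilde m_r\kappa_r^{-1/3}).
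\end{equation}
As $\kappa_r\ge\kappa_0$, this is below $c_1m/2$ for every scale $m$ of round $r$. So Lemma~\ref{advice} covers all the tests that we used.

\emph{The last step.} With probability $1-e^{-\Omega(s)}$, the graph satisfies
\begin{equation}\label{graph}
\|\bar A[S,S]-\theta v_Sv_S\trans\|=O(\sqrt s),\qquad\|\bar Av-2s\theta v\|_\infty\le s\theta/4.
\end{equation}
The first bound is the standard one for symmetric matrices with independent bounded entries (see \cite[Section 4]{CFR}), and the second is Hoeffding's inequality.

Let $F=S\cap V$ in step 3, so that $|V|\le\kappa_0|F|$. The computation \eqref{total} bounds the total advice by $O(\tilde m\kappa_0^{-1/5})$. So the simulator may declare (T1) at scale $\tilde m$ for the rows $\bar A[u,F]$, $u\notin S$. Together with \eqref{graph}, this shows that $\bar A[u,F]v_F/|F|$ is within $\theta/5$ of $\theta v_u$ for all but $O(s/|F|)=o(s)$ vertices $u\in[n]$.

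With probability at least $(2\kappa_0)^{-\ell}=n^{-O(1)}$, all $\ell$ guessed vertices lie in $F$ and carry their true signs. They are then uniform in $F$. By Hoeffding's inequality, with probability at least $1/2$ the vector $v'$ differs from $v$ in $o(s)$ coordinates. The second bound in \eqref{graph} then shows that the final rounding returns $v$.

\emph{Conclusion.} For every $(\hat G,v)$ satisfying \eqref{graph}, a run is successful or exceptional with probability $n^{-O(1)}$. By Lemma~\ref{advice}, (L) and Markov's inequality, outside a set of pairs $(\hat G,v)$ of probability $e^{-\Omega(n^{0.4})}$, a run is exceptional with probability $e^{-n^{\Omega(1)}}$. For the remaining pairs, a sufficiently large polynomial number of runs all fail with probability at most $e^{-n}$. After conditioning on $|C|=|C'|$, the total failure probability is still below $e^{-n^{1/3}}$.
\end{proof}

\begin{cor}\label{classical}
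In the ordinary planted partition model with constants $q<p$ and $c>0$ and cluster size $s\ge c\sqrt n$, pruning the list of Theorem~\ref{main} recovers the partition with probability $1-o(1)$.
\end{cor}
\begin{proof}
We may assume $k\ge2$. Relabel the vertices at random. Given the union of two clusters and all pairs not inside it, we have an instance of the hidden pair model. So the list contains every cluster. Let $\delta=p-q$, and keep the listed $s$-sets that induce minimum degree at least $(p-\delta^2/10)s$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the number of neighbors of each vertex in each cluster is within $o(s)$ of its mean, and the number of edges in each $s$-set is within $o(s^2)$ of its mean. Then every cluster is kept. Suppose a kept set has a fraction $\pi_i$ of its vertices in cluster $i$. Counting edges gives $q+\delta\sum_i\pi_i^2\ge p-\delta^2/10-o(1)$, so some $\pi_i\ge1-\delta/5$. A member outside cluster $i$ would have at most $(q+\delta/5+o(1))s$ neighbors in the set. Hence the set is cluster $i$.
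\end{proof}

\appendix
\section{Comparison with previous results}

The table lists polynomial-time guarantees for constant edge probabilities. The planted set is a cluster in the first two rows, a clique in the next four, and a pair of clusters in the last. ``Monotone'' means random, followed by adversarial deletions.

\begin{center}\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Paper & Size & Edges leaving the set & Edges outside it & Output\\
\hline
Cole et al.\ \cite{CFR} & $\Omega(\sqrt n)$ & random & random & partition\\
Chen et al.\ \cite{CSX} & $\tilde\Omega(\sqrt n)$ & monotone & monotone & partition\\
Buhai et al.\ \cite{BKS} & $n^{1/2+\varepsilon}$ & monotone & arbitrary & list\\
B\l asiok et al.\ \cite{BBKS} & $\Omega(\sqrt n\log^2n)$ & random & arbitrary & list\\
Guruswami, Wang \cite{GW} & $\Omega(\sqrt{n\log n})$ & random & arbitrary & list\\
Agrimonti et al.\ \cite{ABD} & $\Omega(n)$ & degree bound & degree bound & a large clique\\
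\hline
This paper & $c\sqrt n$, any $c>0$ & arbitrary & arbitrary & list\\
\hline
\end{tabular}
\end{center}

In \cite{BKS,BBKS,GW} the adversary sees the clique and the random edges leaving it. In \cite{ABD} the adversary knows nothing about the location of the clique. Our adversary chooses the location of the pair, but does not see how it is split.

\end{document}
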